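# From Generalist to Specialist with a Single Binary Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2026a) model tasks as colliders of actions and identify both the time steps and the latent variables relevant to each task. Their first guarantee needs a known segmentation of time. Their second needs a support-inclusion hypothesis that ties the estimator to the ground truth and already contains the key step of the conclusion. We remove both requirements. Under conditions that each concern one model alone, observations and task outcomes determine the exact set of relevant steps. Sparsity then recovers the task-relevant latent variables at every step, together with all their unions and intersections, and no other block. Actions are hidden, bounded and possibly continuous, and they feed back into nonparametric dynamics with arbitrary disconnections. Our conditions hold for a residual set of smooth models on every graph in which each task spans at least three steps. Hence a single binary task generically identifies a block of arbitrarily many latent variables.

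## 1 Introduction

A specialist representation should contain the latent variables that a task uses and nothing else. Fitting the data does not ensure this, because a nonlinear change of latent coordinates leaves the fit unchanged (Hyvärinen & Pajunen, 1999).

Task sparsity is a natural remedy. It identifies latent variables from many tasks with linear heads (Lachapelle et al., 2023), and binary factors from a rich family of nonlinear tasks (Park et al., 2026). Zheng et al. (2026a) study a nonparametric temporal model in which states drive actions and tasks are colliders of those actions. Their Theorem 1 links recurring tasks to given segments of time. Their Theorem 2 recovers the task-relevant latent variables by sparsity.

The latter theorem assumes a support inclusion involving the Jacobian of the map between true and estimated latents. As its proof shows, the assumptions imply, before sparsity is used, that the true relevant variables are a function of the estimated relevant ones. The inclusion cannot simply be dropped. On $\mathbb R^3$, the task $g=s_1+s_2^2$ meets the accompanying span condition, and $\hat s=(s_1+s_2^2,\ s_2+s_3,\ s_3)$ makes it sparser. Yet no two coordinates of $\hat s$ are functions of $(s_1,s_2)$. The same hypothesis appears in Zheng et al. (2026b) and in the later work of Cheng et al. (2026), where actions are observed. This leaves a question:

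> *Can task-relevant representations be identified without assuming how the estimator relates to the truth?*

**Contributions.** We show that they can. We first recover the time–task structure under weaker assumptions than before, and then recover it step by step with no segments (Section 3). Our main result identifies the task-relevant latent variables without support inclusion, and its conditions are generic even for one binary task (Theorems 3 and 4, Section 4). The key idea is that a collider couples past and future actions, so each side calibrates the other. We also show why restrictions of our kind are needed, and that our anchor condition may hold approximately (Section 5).

## 2 Preliminaries

We use the generative process of Zheng et al. (2026a). For $t\in[T]$, a latent state $s_t\in\mathbb R^d$ produces $o_t=f_t(s_t)$, where $f_t$ is an unknown homeomorphism onto its image. An action $a_t$ is drawn given $s_t$. If the boundary $t\to t+1$ is *connected*, $s_{t+1}$ is drawn given $(s_t,a_t)$. Otherwise it is drawn afresh. All noises are independent. Only $o_{1:T}$ and the tasks $g_1,\dots,g_M$ are observed.

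A step $t$ is *terminal* if $t=T$ or $t\to t+1$ is disconnected. It is *truncated* if it is terminal, $t>1$, and $t-1\to t$ is connected.

Task $k$ reads a part $b_{k,t}$ of $a_t$, such as a subvector, with values in a compact metric space $A_{k,t}$. Given all states and actions, $g_k$ has law $w_k(b_{k,1},\dots,b_{k,T})$ on a compact metric space, such as $\{0,1\}$. We call $w_k$ the *response*. The set $R_k$ of *relevant steps* consists of the arguments on which $w_k$ depends. For $t\notin R_k$ we take $A_{k,t}$ to be a point.

We drop $k$ when the task is fixed. Let $\mathcal P(A)$ denote the probability measures on $A$ with the weak topology, and write $w(\mu)=\int w\,d\mu$. Two conditional laws will be used.

- The *policy* $\pi_t(s)$ is the law of $b_t$ given $s_t=s$. It depends on $s$ only through the *task-relevant coordinates* $I_t\subseteq[d]$, with $I_t=\emptyset$ for $t\notin R$.
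- The *posterior* $q_t$ is the law of $b_t$ given $(s_t,s_{t+1})$. At a terminal step, $q_t=\pi_t(s_t)$.

For a set $B$ of steps, put $A_B=\prod_{t\in B}A_t$ and $q_B=\bigotimes_{t\in B}q_t$, and let $q=q_{[T]}$.

Every model is assumed regular in the following sense. Each $s_t$ has full support. The response, the policies, and the law of $s_{t+1}$ given $s_t$ are continuous. Each $q_t$ is continuous on the support of $(s_t,s_{t+1})$.

An *estimator* is a second such model, marked with hats, with the same connectivity, the same images of the observation maps, and the same law of $(o_{1:T},g_k)$ for every $k$. Its action spaces may differ from the true ones. We write $\hat s_t=\phi_t(s_t)$, where $\phi_t=\hat f_t^{-1}\circ f_t$, and view $\hat q_t$ as a function of the true states.

**Remark 1 (Why is prediction not enough?).** Given the states, the actions are independent with laws given by their posteriors. Therefore

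$$\operatorname{Law}(g\mid s_{1:T})=w\big(q(s_{1:T})\big).\tag{1}$$

The posteriors involve the dynamics. Nuisance coordinates and irrelevant steps can thus help to predict $g$, and selecting the predictive variables does not recover $R$ or $I_t$.

## 3 Learning Temporal Task Structure

### 3.1 Characterization of Step-wise Structure

We begin with what Markov and faithfulness assumptions give when the relevant sets are arbitrary.

**Theorem 1.** *Suppose the distribution is Markov and faithful to the graph of Section 2, where $a_t\to g_k$ exactly when $t\in R_k$. Then $o_t$ and $g_k$ are dependent given $(o_{t-1},o_{t+1})$ if and only if either $t\in R_k$, or $t-1\in R_k$ and $t-1\to t$ is connected. Out-of-range variables are omitted.*

**Proof Sketch.** The two neighbouring states block every path except those through the actions adjacent to $s_t$ (Appendix A.1).

**Implication.** With the $N$ segments of Zheng et al. (2026a), one test at the end of each segment decides its relevance. This takes $N$ tests per task instead of $\binom N2$, and a task need not recur. Without segments an ambiguity remains: on a connected chain, $R=\{1,3\}$ and $R=\{1,2,3\}$ give the same answers. We resolve it next.

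### 3.2 Discovering the Exact Task Structure

**Definition 1 (Trajectories and junctions).** A *trajectory* is a sequence $s=s_{1:T}$ in which each $s_{t+1}$ lies in the support of its law given $s_t$. Its *junction* $j_c(s)$ at step $c$ is $s_c$ if $c>1$ and $c-1\to c$ is connected. Otherwise $j_c$ is constant.

**Assumption 1 (Anchors).** For each task:

1. For every $c\in[T]$ and every trajectory $s^\circ$, each point mass on $A_{<c}$ is a limit of $q_{<c}(s)$ along trajectories with $j_c(s)=j_c(s^\circ)$. If $c$ is not truncated, the same holds for $A_{\ge c}$ and $q_{\ge c}$.
2. If $c\in R$ is truncated, then $\pi_c(s)$ always has full support. Moreover, distinct laws $\mu$ on $A_{c-1}\times A_c$ give distinct functions $b\mapsto w(\mu\otimes\delta_b)$ of the remaining arguments.

**Assumption 2 (Complete and rigid response).** For each task there is a non-truncated $c$ such that, with $X=A_{<c}$ and $Y=A_{\ge c}$:

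1. The function $y\mapsto w(\mu\otimes\delta_y)$ determines $\mu\in\mathcal P(X)$, and likewise with $X$ and $Y$ exchanged.
2. The only homeomorphisms $\alpha$ of $X$ and $\beta$ of $Y$ with $w(\alpha(x),\beta(y))\equiv w(x,y)$ are the identities.

**Theorem 2.** *Let the true model satisfy Assumptions 1 and 2, and let the estimator satisfy Assumption 1. Then $\hat R_k=R_k$ for every task. Moreover, for each task there are continuous affine surjections $K_t:\mathcal P(\hat A_t)\to\mathcal P(A_t)$, not depending on the state, such that*

$$\pi_t(s)=K_t\,\hat\pi_t(\phi_t(s))\qquad\text{for all }t\in[T],\ s\in\mathbb R^d.\tag{2}$$

**Proof Sketch.** Once a junction is fixed, past and future vary independently. Anchors and completeness then give a translation from estimated to true actions. Two different translations would produce a symmetry of $w$, so the translation cannot depend on the junction. Splicing trajectories splits it into one map per step (Appendix A.2).

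**Discussion on Assumptions.** The first anchor condition says that any action sequence can precede or follow any state, and that some trajectory makes this sequence nearly certain. The second concerns only a final action whose effect on the state is never seen. Assumption 2 is imposed on the truth alone. Neither assumption compares the two models. Both are invariant under changes of latent coordinates, so every reparametrization of the true model is an admissible estimator. Appendix B.2 gives explicit examples.

**Implication.** Tasks may start, pause and resume at any step, and a pause of one step is detected. This needs no segmentation, faithfulness or regularization.

## 4 Learning Task-Relevant Representation

### 4.1 Identifiability with a Generalist Model

We ask that different values of the relevant variables lead to different behaviour.

**Assumption 3 (Separation).** For each task and step, the true policy is an injective function of $s_{t,I_t}$.

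**Proposition 1.** *Under the conditions of Theorem 2 and Assumption 3, $s_{t,I_t}$ is a continuous function of $\hat s_{t,\hat I_t}$, and $|\hat I_t|\ge|I_t|$. If step $t$ has no connected boundary, as in the i.i.d. case, the estimator need not satisfy Assumption 1.*

**Implication.** Even without regularization, the estimated relevant variables retain all the true ones. This property was previously supplied by the support-inclusion hypothesis. Here it is a conclusion.

### 4.2 From Generalist to Specialist

Let $\mathcal L_t$ be the family generated from $\emptyset$, $[d]$ and $I_{1,t},\dots,I_{M,t}$ by unions and intersections.

**Theorem 3.** *Assume the conditions of Proposition 1 and the sparsity constraint*

$$\sum_k|\hat I_{k,t}|\le\sum_k|I_{k,t}|.\tag{3}$$

*Then one permutation $\sigma$ of $[d]$ satisfies $\sigma(I_{k,t})=\hat I_{k,t}$ for all $k$, and for every $J\in\mathcal L_t$ there is a homeomorphism $h_J$ with*

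$$\hat s_{t,\sigma(J)}=h_J(s_{t,J}).$$

*Conversely, for every $J\notin\mathcal L_t$, some estimator satisfying these conditions has fewer than $|J|$ coordinates that are functions of $s_{t,J}$.*

**Proof Sketch.** Sparsity makes the inequalities of Proposition 1 tight. Invariance of domain then gives global invertibility. A shear proves the converse (Appendix A.4).

It remains to ask how often the assumptions hold. Fix any connectivity, and let actions lie in $[-1,1]^{d_a}$. Choose the action coordinates that each task reads at each step, and a nonempty parent set $N_{t,j}\subseteq[d]$ for each action coordinate. Then $I_{k,t}$ is the union of the parent sets of the coordinates that task $k$ reads at step $t$.

Let $\mathfrak M$ consist of all choices of:

- smooth success probabilities $w_k\in(0,1)$ for binary tasks;
- smooth positive densities $\pi_{t,j}(a_{t,j}\mid s_{t,N_{t,j}})$, with action coordinates independent given the state;
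- smooth positive densities $p_t(s_{t+1}\mid s_t,a_t)$ at connected boundaries.

Freshly drawn states have fixed positive densities, and the $f_t$ are arbitrary. We give $\mathfrak M$ the topology of locally uniform convergence of all derivatives.

**Theorem 4.** *If every task reads at least three steps, then Assumptions 1–3 hold on a residual, and hence dense, subset of $\mathfrak M$.*

**Proof Sketch.** A symmetry of the response, or a collision of policies, imposes more equations than it has unknowns. Completeness and anchors are countable intersections of open dense conditions (Appendix A.5).

**Implication.** Tasks in Zheng et al. (2026a) span at least four steps, so all their time–task patterns are covered. There is no condition on the number of tasks or on how their latent supports overlap. One binary task with scalar hidden actions identifies a block of any dimension. If both models lie in such residual sets, even with different task graphs or action dimensions, Proposition 1 applies in both directions and (3) holds automatically.

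## 5 Limits and Robustness

The first result explains why we restrict the estimator and exclude symmetries.

**Proposition 2.**

*(a) Take any single-task model with $t-1,t,t+1\in R$ and both boundaries of $t$ connected. If arbitrary Euclidean actions and measurable responses are allowed, some observationally equivalent model has $t\notin\hat R$ and $\hat I_t=\emptyset$.*

*(b) Without rigidity, Proposition 1 and Theorem 3 fail even when all their other conditions hold.*

By (a), no condition on the truth alone suffices at such steps when estimators are unrestricted.

Anchors need not be exact, however. Let $W_1$ be the Wasserstein distance. Call a model *$\delta$-anchored* if each point mass in Assumption 1(1) is within $W_1$-distance $\delta$ of one of the indicated posteriors.

**Proposition 3.** *Fix the connectivity, the spaces $A_t$ and $\hat A_t$, a response $w$ satisfying Assumption 2, and a set $\mathcal W$ of estimated responses that is compact under uniform convergence. Suppose $\hat A_c$ is a point at every truncated $c$. For every $\varepsilon>0$ there is $\delta>0$ with the following property.*

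*If the truth and the estimator are $\delta$-anchored, with responses $w$ and $\hat w\in\mathcal W$, then there are continuous affine maps $K_t$ with*

$$W_1\big(\pi_t(s),K_t\hat\pi_t(\phi_t(s))\big)\le\varepsilon\qquad\text{for all }t,s.$$

*If also $W_1(\pi_t(x),\pi_t(-x))>2\varepsilon$ for all unit vectors $x$ supported on $I_t$, then $|\hat I_t|\ge|I_t|$.*

**Implication.** The tolerance $\delta$ does not depend on the dynamics, the policies or the observation maps. When the margin condition holds for every task, sparsity still recovers each number of relevant variables exactly.

## 6 Conclusion and Discussion

The collider structure identifies both when a task is active and which latent variables it uses, without segments or support inclusion. Our conditions replace the earlier ones and are not implied by them.

Three limitations remain. The actions that a task reads must range over a compact space. With positive smooth densities, exact anchors rely on remote states, and so does the proof that they are generic. This is a form of identification at infinity (Chamberlain, 1986), which Proposition 3 relaxes only qualitatively. Finally, we give no finite-sample rates.

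# Appendices

## A Proofs

For compact metric $A$, the space $\mathcal P(A)$ is compact, convex and metrizable. Its extreme points are the point masses, and their finite mixtures are dense. Hence every continuous affine map $K$ between such spaces satisfies $K\mu=\int K\delta_x\,\mu(dx)$.

### A.1 Proof of Theorem 1

Since each $f_t$ is invertible, it suffices to study d-separation of $s_t$ and $g_k$ given $\{s_{t-1},s_{t+1}\}$. Let $U$ consist of $s_t$, $a_t$, and also $a_{t-1}$ if $t-1\to t$ is connected. A path can leave $U$ only through $s_{t-1}$, $s_{t+1}$ or a task.

- All edges between $s_{t-1}$ and $U$ point into $U$. So $s_{t-1}$ is a conditioned non-collider and blocks the path.
- A path is open at $s_{t+1}$ only if this node is a collider. Its parents lie in $U$, so the path then returns to $U$.
- Any task other than $g_k$ is an unconditioned collider without descendants and blocks the path.

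An open path therefore enters $g_k$ from an action in $U$. Conversely, $s_t\to a_t\to g_k$ and $s_t\leftarrow a_{t-1}\to g_k$ are open whenever they exist. The Markov property and faithfulness give the claim. ∎

### A.2 Proof of Theorem 2

Fix a task. In the true coordinates, the transition laws of the two models agree almost everywhere. By continuity and full support they agree everywhere, so the models have the same trajectories. Almost every sampled path is a trajectory.

**Lemma 1 (Matching and splicing).**

*(a) Every trajectory satisfies $w(q(s))=\hat w(\hat q(s))$.*

*(b) If $j_c(s')=j_c(s)$, some trajectory has the posteriors $(q_t,\hat q_t)$ of $s'$ for $t<c$, and the posteriors and junctions of $s$ for $t\ge c$.*

*Proof.* (a) By (1), the identity holds almost surely. Both sides are continuous on the support of the path law, so it suffices to show that this support contains every trajectory $x_{1:T}$.

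Take bounded continuous $\chi_t\ge0$ with $\chi_t(x_t)>0$. Set $v_T=\chi_T$ and

$$v_t(x)=\chi_t(x)\,\mathbb E[v_{t+1}(s_{t+1})\mid s_t=x].$$

By backward induction, $v_t$ is continuous and $v_t(x_t)>0$. Hence $\mathbb E\prod_t\chi_t(s_t)=\mathbb E\,v_1(s_1)>0$, as required.

(b) Take $(s'_{<c},s_{\ge c})$. If $c-1\to c$ is connected, then $s'_c=s_c$. Otherwise every value of $s_c$ is possible, and no posterior before $c$ involves it. ∎

**Lemma 2 (Unique translation).** *Let $w$ on $X\times Y$ be complete and rigid, and let $\hat w$ be a continuous response on $\hat X\times\hat Y$. Let*

$$\Gamma\subseteq\mathcal P(\hat X)\times\mathcal P(X),\qquad \Delta\subseteq\mathcal P(\hat Y)\times\mathcal P(Y)$$

*be compact convex sets, each projecting onto both of its factors. Suppose $\hat w(\hat\mu\otimes\hat\nu)=w(\mu\otimes\nu)$ whenever $(\hat\mu,\mu)\in\Gamma$ and $(\hat\nu,\nu)\in\Delta$. Then $\Gamma$ and $\Delta$ are graphs of continuous affine surjections, and these maps are determined by $w$ and $\hat w$.*

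*Proof.* Suppose $(\hat\mu,\mu)$ and $(\hat\mu,\mu')$ lie in $\Gamma$. Since $\Delta$ projects onto $\mathcal P(Y)$, we have $w(\mu\otimes\delta_y)=w(\mu'\otimes\delta_y)$ for all $y$. Completeness gives $\mu=\mu'$. So $\Gamma$ is the graph of a surjection $K^-$, which is continuous by compactness and affine by convexity. Likewise $\Delta$ is the graph of a map $K^+$.

Let $(L^-,L^+)$ come from another such pair of sets. Then

$$\{(K^-\hat\mu,L^-\hat\mu):\hat\mu\in\mathcal P(\hat X)\},\qquad \{(K^+\hat\nu,L^+\hat\nu):\hat\nu\in\mathcal P(\hat Y)\}$$

satisfy the hypotheses with $w$ in place of $\hat w$, and so do their transposes. By the first paragraph, they are graphs of affine homeomorphisms of $\mathcal P(X)$ and $\mathcal P(Y)$.

Such maps permute the extreme points. They are therefore induced by homeomorphisms $\alpha$ of $X$ and $\beta$ of $Y$, and these satisfy $w(\alpha(x),\beta(y))=w(x,y)$. By rigidity both are identities, so $K^\pm=L^\pm$. ∎

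We now prove the theorem. Note that Assumption 1(1) at $c=1$ makes every point mass on $A_{[T]}$ a limit of $q(s)$, and similarly for the estimator.

**Step 1: a translation independent of the state.** Take $c$ from Assumption 2 and fix an attained value of $j_c$. Let $\Gamma$ and $\Delta$ be the closed convex hulls of the pairs $(\hat q_{<c},q_{<c})$ and $(\hat q_{\ge c},q_{\ge c})$ over trajectories with this junction.

The anchors of both models make all four projections onto. Lemma 1 gives the identity required in Lemma 2 for the generating pairs. Both sides are continuous and affine in each pair, so the identity extends to the hulls. Lemma 2 yields maps $K^\pm$, and by uniqueness they do not depend on the junction.

Define a continuous affine map $K$ by $K\delta_{(x,y)}=K^-\delta_x\otimes K^+\delta_y$. Then

$$q(s)=K\hat q(s)\quad\text{on every trajectory}.\tag{4}$$

**Step 2: splitting into blocks.** Partition $[T]$ into the pairs $\{c-1,c\}$ with $c$ truncated and the remaining singletons. The pairs are disjoint, because the predecessor of a truncated step is not terminal.

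For a block $B=\{l,\dots,r\}$, fix a point $e\in\hat A_{[T]\setminus B}$. Let $K_B\mu$ be the marginal of $K(\mu\otimes\delta_e)$ on $A_B$.

Take any trajectory $s$. If $r<T$, then $r+1$ is not truncated. We can therefore use the estimator's anchors and splice at $l$ and, when $r<T$, at $r+1$. This gives trajectories whose posteriors on $B$ equal those of $s$, while $\hat q_{[T]\setminus B}\to\delta_e$. Passing to the limit in (4) gives

$$q_B(s)=K_B\hat q_B(s).\tag{5}$$

The image of $K_B$ is compact and convex, and by the true anchors it contains all point masses. So $K_B$ is onto. Substituting (5) into Lemma 1(a) and letting $\hat q(s)\to\delta_{\hat b}$ gives

$$\hat w(\hat b)=w\Big(\bigotimes_B K_B\delta_{\hat b_B}\Big).\tag{6}$$

**Step 3: splitting a pair.** Let $B=\{c-1,c\}$. Fix a trajectory $s$ and $x\in\hat A_{c-1}$. Splice at $c$ with pasts along which $\hat q_{c-1}\to\delta_x$, and pass to a subsequence along which $q_{c-1}$ converges to some $\rho$. By (5),

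$$K_B\big(\delta_x\otimes\hat q_c(s)\big)=\rho\otimes q_c(s).\tag{7}$$

Suppose first that $\hat A_c$ is a point. Then (7) makes $q_c$ constant, so the true anchors force $A_c$ to be a point. We take $K_{c-1}=K_B$ and let $K_c$ be trivial.

Otherwise $c\in\hat R$. By (6) and the estimator's Assumption 1(2), $K_B$ is injective. It is thus an affine homeomorphism, induced by a homeomorphism

$$(x,y)\mapsto(\kappa(x,y),\lambda(x,y)).$$

Letting $\hat q_c(s)\to\delta_y$ in (7) shows that $q_c(s)\to\delta_{\lambda(x,y)}$ for every $x$. So $\lambda$ depends only on $y$. The same argument for $K_B^{-1}$, using the true anchors, shows that $y$ is a continuous function of $\lambda(y)$.

Now fix $x$ and draw $y$ from $\hat q_c(s)$, which has full support. By (7), $\kappa(x,y)$ is independent of $\lambda(y)$, and hence of $y$. Being a function of $y$, it is almost surely constant, and by continuity it is constant. So $\kappa$ depends only on $x$. Let $K_{c-1}$ and $K_c$ be the pushforwards by $\kappa$ and $\lambda$.

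We have obtained continuous affine surjections with

$$q_t=K_t\hat q_t,\qquad \hat w(\hat b)=w\Big(\bigotimes_tK_t\delta_{\hat b_t}\Big).\tag{8}$$

**Step 4: conclusion.** If $t\notin R$, then $A_t$ is a point, so by (8) $\hat w$ does not depend on $\hat b_t$. If $t\notin\hat R$, then $\hat A_t$ is a point, so $A_t$ is a point by surjectivity. Hence $\hat R=R$.

Finally, take the conditional expectation of $q_t=K_t\hat q_t$ given $s_t$. This gives (2) almost everywhere, and continuity and full support give it everywhere. ∎

### A.3 Proof of Proposition 1

We use invariance of domain: a continuous injection $\mathbb R^m\to\mathbb R^n$ requires $m\le n$, and is open if $m=n$.

**Lemma 3.** *Let $\phi$ be a homeomorphism of $\mathbb R^d$, and suppose $s_I=H(\phi(s)_{\hat I})$ for all $s$. Then $H$ is continuous and $|\hat I|\ge|I|$. If $|\hat I|=|I|$, then $H$ is a homeomorphism.*

*Proof.* Write $\hat s=(v,y)$ with $v=\hat s_{\hat I}$. The map $H(v)=\phi^{-1}(v,0)_I$ is continuous, and it is onto by hypothesis.

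For fixed $v$, the map $y\mapsto\phi^{-1}(v,y)$ is a continuous injection with closed image. It sends $\mathbb R^{d-|\hat I|}$ into the affine space $\{s:s_I=H(v)\}$, which has dimension $d-|I|$. Hence $|\hat I|\ge|I|$.

If equality holds, the image is also open, so it is the whole affine space. Thus $H(v)$ determines $v$. So $H$ is a continuous bijection, and it is open by invariance of domain. ∎

By (2), two states with the same $\hat s_{t,\hat I_t}$ have the same true policy. By Assumption 3 they have the same $s_{t,I_t}$, and Lemma 3 applies.

Now suppose $t$ has no connected boundary, and drop Assumption 1 for the estimator. Then $s_t$ can be varied alone, and it enters Lemma 1(a) only through the two policies at $t$. Let $x,x'$ have the same estimated relevant coordinates. Letting the other true posteriors tend to point masses gives $w(\pi_t(x)\otimes\delta_b)=w(\pi_t(x')\otimes\delta_b)$ for all $b$. Completeness yields $\pi_t(x)=\pi_t(x')$, and we conclude as before. ∎

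### A.4 Proof of Theorem 3

Drop $t$. Write $J\sim\hat J$ if $s_J$ and $\hat s_{\hat J}$ are functions of each other. By Lemma 3 in both directions, this implies that $|J|=|\hat J|$ and that the correspondence is a homeomorphism.

Proposition 1 and (3) give $|\hat I_k|=|I_k|$ for every $k$, so $I_k\sim\hat I_k$ by Lemma 3. The relation $\sim$ is preserved by unions. It is also preserved by intersections: if a function on $\mathbb R^d$ depends only on the coordinates in $J$, and also only on those in $J'$, then it depends only on those in $J\cap J'$.

Thus corresponding intersections of the $I_k$ and the $\hat I_k$ have equal sizes. By inclusion–exclusion, so do corresponding cells of their Venn diagrams. Any permutation $\sigma$ matching these cells satisfies $\sigma(I_k)=\hat I_k$, and $J\sim\sigma(J)$ for all $J\in\mathcal L$.

For the converse, let $C_j$ be the smallest member of $\mathcal L$ containing $j$. If $J\notin\mathcal L$, then $J\ne\bigcup_{j\in J}C_j$, so there are $j\in J$ and $l\in C_j\setminus J$. Reparametrize the true model by $\hat s_j=s_j+s_l$, leaving the other coordinates unchanged.

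Every $I_k$ containing $j$ contains $l$, so we may take $\hat I_k=I_k$. The posteriors and responses are unchanged, and all conditions hold. Yet only $|J|-1$ coordinates of $\hat s$ are functions of $s_J$. ∎

### A.5 Proof of Theorem 4

**The model space.** Every model in $\mathfrak M$ is regular, with continuity of the transition laws following from Scheffé's lemma. Every state sequence is a trajectory.

The ambient spaces of smooth functions are Polish. Strict positivity and $w_k<1$ are $G_\delta$ conditions. Normalization of the policies is closed, and so is $\int p_t\,ds'\le1$ among nonnegative functions. Given the latter, Dini's theorem shows that normalization of $p_t$ is equivalent to the following $G_\delta$ condition: for every $n$ there is $r$ such that $\int_{|s'|\le r}p_t\,ds'>1-1/n$ for all $|s|\le n$ and all $a$.

So $\mathfrak M$ is Polish, and its residual subsets are dense by Baire's theorem. It suffices to treat each task and each condition separately. We use a standard dimension count, in the style of Sauer et al. (1991).

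**Lemma 4.** *Let $\Omega\subseteq\mathbb R^N$ and $N<N'$. Let $e:\Omega\to\mathbb R^{N'}$ and $L:\Omega\to\mathbb R^{N'\times D}$ be locally Lipschitz, with every $L(\omega)$ onto. Then for almost every $\theta\in\mathbb R^D$, the function $e+L\theta$ has no zero in $\Omega$.*

*Proof.* Cover $\Omega$ by countably many relatively open sets, on each of which a fixed set of $N'$ columns of $L$ is invertible. On each, solve for the corresponding entries of $\theta$. The exceptional $\theta$ form a locally Lipschitz image of a subset of $\mathbb R^{N+D-N'}$, which is null in $\mathbb R^D$. ∎

The blocks of Appendix A.2 have at most two steps. So there is a non-truncated $c$ with steps read by the task on both sides. Then $X$ and $Y$ are cubes of positive dimension.

**Completeness.** Fix a polynomial $h(x)$ with rational coefficients and an integer $n$. Consider the responses for which some finite linear combination of sections $w(\cdot,y)$ is at uniform distance less than $1/n$ from $h$. This set is open.

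It is also dense. Approximate $w$ in $C^\infty$ by a polynomial, of degree less than $D$ in $y_1$, and add $\epsilon h(x)y_1^D$. A $D$-th finite difference in $y_1$ is then a nonzero multiple of $h$.

Intersecting over $h$ and $n$, the sections of a residual set of responses have dense span in $C(X)$, so they separate measures. The same holds with $X$ and $Y$ exchanged.

Completeness implies that $w$ depends on every step it reads. It also gives Assumption 1(2), because policies are positive and each pair block lies on one side of $c$.

**Rigidity.** Let $m=\dim X+\dim Y$ and $n=2m+1$. Let $\Omega$ consist of the configurations $(x_i,x'_i,y_i,y'_i)_{i\le n}$ for which the $2n^2$ points $(x_i,y_j)$ and $(x'_i,y'_j)$ are all distinct. Consider the equations

$$w(x_i,y_j)=w(x'_i,y'_j),\qquad i,j\le n.\tag{9}$$

Since $\Omega$ is $\sigma$-compact, having no solution in $\Omega$ is a $G_\delta$ condition on $w$. For density, add to $w$ a polynomial of degree at most $2n^2$ with coefficient vector $\theta$. By interpolation, the resulting $n^2$ differences are a surjective affine function of $\theta$. There are only $2nm<n^2$ unknowns, so Lemma 4 gives arbitrarily small $\theta$ with no solution.

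Suppose $(\alpha,\beta)$ is a symmetry of $w$ and $\alpha$ is not the identity. Choose a nonempty open $U\subseteq X$ disjoint from $\alpha(U)$, distinct $x_i\in U$, and distinct $y_j\in Y$. Then $x'_i=\alpha(x_i)$ and $y'_j=\beta(y_j)$ solve (9) in $\Omega$. The case of $\beta$ is symmetric. Rigidity therefore holds on a residual set.

**Separation.** Consider one coordinate policy $\pi(a\mid y)$, where $y\in\mathbb R^p$ lists its parents. Injectivity in $y$ is a $G_\delta$ condition, since $\{(y,y'):y\ne y'\}$ is $\sigma$-compact. Put

$$\pi_\theta(a\mid y)\propto\pi(a\mid y)\exp\Big(\sum_{l=1}^{2p+1}a^l\langle\theta_l,y\rangle\Big).$$

Fix distinct nonzero $r_1,\dots,r_{2p+1}\in[-1,1]$. If $\pi_\theta(\cdot\mid y)=\pi_\theta(\cdot\mid y')$, then for every $i$,

$$\log\frac{\pi(r_i\mid y)\,\pi(0\mid y')}{\pi(0\mid y)\,\pi(r_i\mid y')}+\sum_l r_i^{\,l}\langle\theta_l,y-y'\rangle=0.$$

For $y\ne y'$, the linear part is onto because the Vandermonde matrix $(r_i^{\,l})$ is invertible. These are $2p+1$ equations in $2p$ unknowns. By Lemma 4, $\pi_\theta$ is injective for some arbitrarily small $\theta$, which proves density. Injectivity of all coordinate policies implies Assumption 3.

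**Anchors.** Fix any step $c$ and a side $S$, either $\{t<c\}$ or, if $c$ is not truncated, $\{t\ge c\}$. Fix a closed ball $Q$ about the origin of integer radius, rational target actions $a_t^*$, and an integer $n$.

Consider the models in which, for every $x\in Q$, some state sequence satisfies

$$\mathbb E\big[|a_t-a_t^*|^2\mid s_{1:T}\big]<1/n\qquad(t\in S),\tag{10}$$

with $s_c=x$ required when $c-1\to c$ is connected. The left side is jointly continuous in the model and the states. Since $Q$ is compact, this set of models is open. The intersection of these countably many sets satisfies Assumption 1(1), so it remains to prove that each is dense.

A basic neighbourhood of a model constrains its mechanisms only on a compact set. Choose $z=(\rho,\dots,\rho)$ with $\rho$ so large that the unit balls about $z$ and about its subvectors miss the constrained state values. Use the sequence with all states equal to $z$, except that $s_c=x$ where required. The posterior at $t$ involves only the mechanisms of step $t$, so we perturb each $t\in S$ separately. All cutoffs below are smooth, compactly supported and $[0,1]$-valued.

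*Terminal steps.* Here $s_t=z$, by the restriction on $S$. Multiply each $\pi_{t,j}(a\mid y)$ by $\exp(-\Lambda\chi(y)(a-a^*_{t,j})^2)$ and renormalize. The cutoff $\chi$ equals one at $z_{N_{t,j}}$ and is supported in the unit ball about it. Large $\Lambda$ gives (10), and nothing changes on the constrained set.

*Non-terminal steps.* Replace $p_t$ by

$$\frac{p_t(s'\mid s,a)\,\exp\big(-\Lambda\chi(s)\chi'(s')|a-a_t^*|^2\big)}{Z(s,a)},$$

where $Z$ normalizes in $s'$, and $\chi,\chi'$ equal one on the values of $s_t,s_{t+1}$ in use. We have $Z\le1$, and $Z$ is at least the original mass outside the support of $\chi'$. So $Z$ has a positive lower bound on compact sets, uniformly in $\Lambda$ and as that support shrinks. Hence (10) holds for large $\Lambda$, uniformly over $x\in Q$.

If $s_t=z$, support $\chi$ in the unit ball about $z$. Then nothing changes on the constrained set.

Otherwise $t=c$ and $s_{t+1}=z$. Support $\chi'$ in the unit ball about $z$, fix $\Lambda$, and then shrink this support to $z$. On the constrained set the new density is $p_t/Z$. There, each derivative of $Z-1$ is bounded by a constant times the volume of the support of $\chi'$. The perturbed model therefore eventually lies in the given neighbourhood. ∎

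### A.6 Proof of Proposition 2

**(a)** Let the new policy at $t-1$ draw both $a_{t-1}$ and the next state. Set $\hat a_{t-1}=(a_{t-1},s_t)$, and let the dynamics copy the second entry. Set $\hat a_{t+1}=(a_{t+1},s_{t+1})$.

The new task ignores the action at $t$. It draws a substitute for $b_t$ from $q_t(s_t,s_{t+1})$ with its own noise, and then applies $w$. The law of the states is unchanged. Since actions are independent given the states, the conditional law (1) is unchanged too.

**(b)** Take $T=3$, both boundaries connected, and states in $\mathbb C\cong\mathbb R^2$, with $s_1$ standard Gaussian.

The estimator has actions on the unit circle and dynamics $s_{t+1}=s_t+\hat a_t$. The action $\hat a_1$ is uniform, and $\hat a_2$ has density proportional to $e^{\operatorname{Re}a}$. Neither depends on the state, so $\hat I_1=\hat I_2=\emptyset$. The success probability is $e^{\operatorname{Re}(\hat a_1\hat a_2)}/3$.

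Put $\psi(s)=\frac12\arctan(\operatorname{Re}s)$. The true model has the same states and response, with actions

$$a_1=\hat a_1e^{i\psi(s_2)},\qquad a_2=\hat a_2e^{-i\psi(s_2)}.$$

With either endpoint of a transition fixed, $\hat a_t\mapsto a_t$ is a circle diffeomorphism, since it has degree one and derivative at least $1/2$. So this defines a regular model, and both models have exact anchors. They are observationally equivalent because $a_1a_2=\hat a_1\hat a_2$. The response is complete because all Fourier coefficients of $e^{\cos\theta}$ are positive.

It remains to check Assumption 3 with $I_1=I_2=\{1\}$. The second policy is a fixed unimodal density rotated by $-\psi(s_2)$, so it determines $\operatorname{Re}s_2$.

The first policy is the image of the uniform law under $\theta\mapsto\theta+\frac12\arctan(x+\cos\theta)$, where $x=\operatorname{Re}s_1$. Two such diffeomorphisms with the same image law differ by a rotation of $\theta$. So if $x$ and $x'$ give the same law, then for some real $\tau$,

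$$\tfrac12\arctan(x+\cos\theta)=\tau+\tfrac12\arctan(x'+\cos(\theta+\tau))\quad\text{for all }\theta.$$

This forces $|\tau|<\pi/2$, and comparing maximizers gives $\tau\in2\pi\mathbb Z$. Hence $\tau=0$ and $x=x'$. All conditions except rigidity hold, including (3), but $|\hat I_t|<|I_t|$ for $t=1,2$. ∎

### A.7 Proof of Proposition 3

Suppose the first claim fails for some $\varepsilon$. For each $n$, take a counterexample in which both models are $1/n$-anchored. Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Every sequence in a compact metric space has a limit along $\mathcal U$, and these limits commute with continuous maps.

Call a sequence $\mathbf s=(s^n)$, with $s^n$ a trajectory of the $n$-th pair, a *limit trajectory*. Define its junctions termwise, and set

$$q_t(\mathbf s)=\lim_{\mathcal U}q^n_t(s^n),\qquad \hat q_t(\mathbf s)=\lim_{\mathcal U}\hat q^n_t(s^n),\qquad \hat w=\lim_{\mathcal U}\hat w_n\in\mathcal W.$$

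Lemma 1(a) holds for limit trajectories by continuity and uniform convergence. Lemma 1(b) holds by termwise splicing. Assumption 1(1) holds exactly for $q$ and $\hat q$, by choosing a $1/n$-anchor in each term.

Steps 1–3 of Appendix A.2 use only these facts and Assumption 2, since only the first case of Step 3 occurs. They give continuous affine maps $K_t$ with $q_t=K_t\hat q_t$ on all limit trajectories.

For each $n$, some trajectory $s^n$ must satisfy

$$\max_tW_1\big(q_t^n(s^n),K_t\hat q_t^n(s^n)\big)>\varepsilon.$$

Otherwise, averaging given $s_t$ and using convexity of $W_1$ would give the claimed bound for the $n$-th pair almost everywhere, and then everywhere by continuity. The resulting limit trajectory contradicts $q_t=K_t\hat q_t$.

For the second claim, suppose $|\hat I_t|<|I_t|$. The Borsuk–Ulam theorem says that a continuous map from the unit sphere of $\mathbb R^m$ to $\mathbb R^{m'}$, with $m'<m$, identifies some antipodal pair. So some unit vector $x$ supported on $I_t$ has $\phi_t(x)_{\hat I_t}=\phi_t(-x)_{\hat I_t}$. The triangle inequality then gives $W_1(\pi_t(x),\pi_t(-x))\le2\varepsilon$, a contradiction. ∎

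## B Supplementary Discussions

### B.1 Further Comparison with Related Works

**Task-relevant representations.** The model and the route from a generalist bound to a specialist guarantee are due to Zheng et al. (2026a). Cheng et al. (2026) obtain a common permutation with observed actions, under support inclusion. Identification of intersections of supports appears in Zheng et al. (2026b), and in graphical form in Lachapelle et al. (2026), whose latents are conditionally independent given the past. The new step here is (2), which recovers the dependence of hidden actions on the state from task outcomes, together with its genericity.

**Hidden actions.** Lachapelle (2025) identifies finitely many actions under deterministic dynamics. He also notes that an unrestricted action can store the next state, an idea used in Proposition 2(a). Schur (2026) identifies action labels from several demonstrators. We allow continuous actions and noisy dynamics with a single behaviour policy. The construction in Proposition 2(b) adapts potential-based shaping (Ng et al., 1999).

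**Proof ingredients.** Anchors come from separable nonnegative factorization (Donoho & Stodden, 2003; Arora et al., 2012). Completeness is standard in nonparametric identification (Hu & Schennach, 2008). Lemma 2 parallels the uniqueness and automorphism theory of two-variable kernels (Borgs et al., 2010; Lovász & Szegedy, 2014).

### B.2 Detailed Discussion on Main Conditions

**Anchors.** Consider a connected chain with $T\notin R$, in which the task reads whole actions, and

$$s_{t+1}=F_t(s_t)+m(a_t)+\gamma\xi_t.$$

Here $F_t$ is continuous and onto, $m$ is continuous and injective, and $\xi_t$ is standard Gaussian. Let the policies have continuous densities, bounded above and away from zero, with respect to a probability measure of full support on a compact action space.

Given either endpoint of a transition, the other can be chosen to give $v=s_{t+1}-F_t(s_t)$ any value that the dynamics allow. This has three consequences.

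- If $\gamma=0$, then $v=m(a^*)$ reveals $a^*$, so Assumption 1 holds without any limit.
- If $\gamma>0$ and $|m|$ is constant, the posterior is the policy tilted by $\exp(\langle v,m(a)\rangle/\gamma^2)$. Taking $v=\rho\,m(a^*)$ with $\rho\to\infty$ verifies Assumption 1.
- For general $m$, taking $v=m(a^*)$ shows that the model is $\delta$-anchored, with $\delta\to0$ as $\gamma\to0$.

**Response and policy.** Take two relevant actions $x,y\in[0,1]$ and $\Pr(g=1\mid x,y)=e^{xy}/3$. Uniqueness of Laplace transforms gives completeness. A symmetry satisfies $\alpha(x)\beta(y)=xy$, which forces $\alpha(1)=\beta(1)=1$ and then makes both maps identities.

For any nonempty $I\subseteq[d]$, the policy density

$$1+\frac1{2|I|}\sum_{j\in I}\tanh(s_j)\cos(\pi ja),\qquad a\in[0,1],$$

lies in $[\frac12,\frac32]$ and determines $s_I$. With the dynamics above and $\gamma=0$, this is an explicit model in which one binary task identifies a block of any prescribed size.
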